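\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\Mod}{\mathbf{Mod}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\cons}{\mathrm{cons}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Quasi-equational properties of stratified least fixed points and the number of strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Esik proved that the identities of the stratified least fixed point operation
are those of iteration theories, whatever the ordinal number $\kappa$ of strata.
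We show how far this independence of $\kappa$ fails for quasi-identities.
Let $\delta$ be the supremum of the ranks of the well-founded lightface $\Pi^1_1$
relations on $2^\omega$, so that $\omega_1<\delta<\omega_2$.
For each nonzero $\kappa<\delta$ we construct a quasi-identity that holds with $\kappa$
strata and fails with some larger number, both for the weakly monotonic and for the
weakly continuous functions. For the weakly continuous functions this bound is
exact: the quasi-identities valid with $\delta$ strata are valid with any number
of strata, and they form a $\Sigma^1_2$-complete set. We also give a quasi-identity
that holds in the standard model of infinite-valued logic programming iff
$\omega_1^{\mathrm L}=\omega_1$.
\end{abstract}

\section{Introduction}

Rondogiannis and Wadge \cite{RW} interpreted logic programs with negation over
truth values that are graded by the countable ordinals. \'Esik and Rondogiannis
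\cite{ER} extracted from this semantics a general fixed point theorem. It concerns
complete lattices carrying a preorder $\sqsubseteq_\alpha$ for each ordinal
$\alpha$ below a given $\kappa$, which we call the number of strata.
A function that preserves all these preorders, here called weakly monotonic, has
a canonical fixed point, its stratified least fixed point. We write $\Mod_m^\kappa$
for the resulting category and $\Mod_c^\kappa$ for its subcategory of weakly
continuous functions. The case $\kappa=1$ is that of the Knaster--Tarski theorem,
and the standard models of \cite{RW} have $\kappa=\omega_1$.

\'Esik \cite{Es} showed that the identities valid in $\Mod_m^\kappa$, or in
$\Mod_c^\kappa$, are exactly those of iteration theories \cite{BEbook}. Hence an
identity that can be refuted at all can be refuted with one stratum. His proof passes
through a \emph{quasi-identity}, that is, an implication between equations:
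the weak functorial dagger implication, which also holds for every $\kappa$.
It is natural to ask whether the completeness theorem extends to quasi-identities,
and if not, how many strata are needed to refute them.

Quasi-identities of fixed point operations are known to be more sensitive than
identities. Bloom and \'Esik \cite{BEquasi} proved that least fixed points in
continuous theories and unique fixed points in pointed iterative theories generate
incomparable quasi-varieties. Kozen \cite{Kozen} proved that the quasi-identities of
$*$-continuous Kleene algebras form a $\Pi^1_1$-complete set. Later work on
stratified lattices includes a representation by inverse limits \cite{Esrep} and a
fixed point theorem for lexicographic lattice structures \cite{CCR}. We know of no
earlier result on the dependence of the valid quasi-identities on $\kappa$.

We answer the question for the weakly continuous functions, with a lower bound
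that also applies to the weakly monotonic ones. Let $\delta$ be the supremum of the
ranks of the well-founded $\Pi^1_1$ relations on $2^\omega$. It lies strictly between
$\omega_1$ and $\omega_2$. We prove the following.
\begin{itemize}
\item For each nonzero $\kappa<\delta$, some quasi-identity holds in $\Mod_m^\kappa$ and
fails in $\Mod_c^{\kappa'}$ for a larger $\kappa'$. In particular, the $\omega_1$
strata of logic programming do not suffice (Theorem~\ref{thm-main}).
\item A quasi-identity that holds in $\Mod_c^\delta$ holds in $\Mod_c^\kappa$ for all
$\kappa$. The set of these quasi-identities is $\Sigma^1_2$-complete
(Theorem~\ref{thm-main} and Corollary~\ref{cor-complexity}).
\item There is a quasi-identity that holds in the standard model over countably
many propositional variables iff $\omega_1^{\mathrm L}=\omega_1$. Thus ZFC, if
consistent, does not decide it (Theorem~\ref{thm-standard}).
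\end{itemize}
We do not prove an upper bound for the weakly monotonic functions.

The results come from translations in both directions between quasi-identities and
$\Pi^1_1$ relations. Sections~\ref{sec-models} and~\ref{sec-quasi} contain
the preliminaries. In Section~\ref{sec-lower} we turn a relation into a
quasi-identity whose countermodels rank the relation by their strata. In
Section~\ref{sec-upper} we turn a quasi-identity into a relation that either has an
infinite descending chain, which certifies validity for continuous functions, or has a
rank that bounds the number of strata of a countermodel. Section~\ref{sec-number}
combines the translations, and Section~\ref{sec-standard} treats the standard model.

\emph{Notation.} We work in ZFC. The classes $\Pi^1_1$ and $\Sigma^1_2$ are
lightface, and $\omega_1^{\mathrm L}$ is the first uncountable ordinal of the
constructible universe. The two-element lattice is denoted $\two$. Directed sets are
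nonempty. A function between complete lattices is continuous if it preserves the suprema
of nonempty chains or, equivalently \cite{Markowsky}, of directed sets.

\section{Stratified complete lattices and their fixed points}
\label{sec-models}

Let $\kappa$ be a nonzero ordinal and let $(L,\leq)$ be a complete lattice with
preorders $\sqsubseteq_\alpha$, $\alpha<\kappa$. We write $=_\alpha$ for the
equivalence associated with $\sqsubseteq_\alpha$. For $\alpha\leq\kappa$, we write
$x\equiv_\alpha y$ if $x=_\beta y$ for all $\beta<\alpha$. Following \cite{ER,Es},
$L$ is a \emph{model} if it satisfies these axioms.

\emph{Ax1. If $x\sqsubseteq_\alpha y$, then $x\equiv_\alpha y$.}

\emph{Ax2. The relation $\equiv_\kappa$ is equality.}

\emph{Ax3. For $\alpha<\kappa$, each subset $X$ of an $\equiv_\alpha$-class has a
$\sqsubseteq_\alpha$-upper bound $z$ in that class such that $z\sqsubseteq_\alpha y$ and
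$z\leq y$ for every $\sqsubseteq_\alpha$-upper bound $y$ of $X$ in the class.}

\emph{Ax4. Each $=_\alpha$-class is closed under nonempty $\leq$-suprema.}

The \emph{lexicographic order} is defined by $x\sqsubseteq y$ iff $x=y$, or
$x\sqsubseteq_\alpha y$ for the least $\alpha$ with $x\neq_\alpha y$.

\begin{expl}
\label{expl-V}
{\rm \cite{RW,ER} Let $\kappa=\omega_1$ and let $V$ be the chain
$F_0<F_1<\cdots<0<\cdots<T_1<T_0$, with indices below $\omega_1$. Put
$u\sqsubseteq_\alpha v$ if $u=v$, or if neither value has an index below $\alpha$
and both $u=T_\alpha\Rightarrow v=T_\alpha$ and $v=F_\alpha\Rightarrow u=F_\alpha$
hold. The powers $V^Z$, with the pointwise relations, are the \emph{standard models}.}
\end{expl}

We will describe models by inverse limits, in the spirit of \cite{Esrep}.
A \emph{tower} is an inverse system of sets $(L_\alpha)_{\alpha\leq\kappa}$ in which
$L_0$ is a singleton, $L_\lambda$ is the limit of the earlier sets for each limit ordinal
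$\lambda$, and the preimage in $L_{\alpha+1}$ of each point of $L_\alpha$ is given the
structure of a complete lattice. These preimages are the \emph{$\alpha$-fibres}.
The $\alpha$-fibre of $x\in L_\kappa$ is the one that contains the image of $x$.

\begin{lem}
\label{lem-tower}
If $L$ is a model, then the sets $L_\alpha=L/{\equiv_\alpha}$ form a tower whose
$\alpha$-fibres are ordered by $\sqsubseteq_\alpha$. Up to isomorphism, every tower
arises in this way.
\end{lem}

{\sl Proof.}
By Ax1, $\equiv_{\alpha+1}$ is $=_\alpha$, and by Ax3 the fibres are complete lattices.
Let $\lambda\leq\kappa$ be a limit ordinal and let $(X_\alpha)_{\alpha<\lambda}$ be a
decreasing sequence in which $X_\alpha$ is an $=_\alpha$-class. By Ax3, applied to
a singleton, $X_\alpha$ has a $\leq$-least element $x_\alpha$. These elements increase, so
their supremum lies in every $X_\alpha$ by Ax4. Hence $L_\lambda$ is the inverse limit.

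Conversely, given a tower, put $x\sqsubseteq_\alpha y$ in $L_\kappa$ if $x$ and $y$ have
the same $\alpha$-fibre and the image of $x$ in it is below or equal to that of $y$. Let $\leq$ be the
lexicographic order. Each point of $L_\alpha$ extends to a point of $L_\kappa$ by
choosing least elements in all later fibres. The supremum $z$ of $X\subseteq L_\kappa$ is
built recursively. Once the image of $z$ in $L_\alpha$ is known, take, in the fibre over
it, the supremum of the images of those $x\in X$ that have the same image in $L_\alpha$.
Comparing at the first difference shows that $z$ is the least upper bound of $X$.
Now Ax1, Ax2 and Ax4 are clear. For Ax3, take the supremum in the $\alpha$-fibre and
extend it by least elements.
\eop

A function $f$ between models is \emph{weakly monotonic} if it preserves every
$\sqsubseteq_\alpha$. It then induces a monotonic function from the $\alpha$-fibre of $x$ to
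the $\alpha$-fibre of $fx$, for all $x$ and $\alpha$. It is \emph{weakly continuous} if
all the induced functions are continuous. In the terminology of \cite{Es}, these are the
functions that are $\alpha$-monotonic, resp.\ $\alpha$-continuous, for all
$\alpha<\kappa$. They are the morphisms of $\Mod_m^\kappa$, resp.\ $\Mod_c^\kappa$.
Both categories contain the constant functions and have all products. Products are formed
pointwise, so that their fibres are products of fibres.

\begin{expl}
\label{expl-product}
{\rm Complete lattices $K_\alpha$, $\alpha<\kappa$, give the tower
$(\prod_{\beta<\alpha}K_\beta)_{\alpha\leq\kappa}$. A function between two such models
is weakly continuous iff, for each $\alpha$, component $\alpha$ of its value depends
only on the components $\beta\leq\alpha$ of the argument, and depends continuously on
component $\alpha$ when the earlier ones are fixed. We write $K[\alpha]$ for the model
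with $K_\alpha=K$ and all other factors trivial.}
\end{expl}

Every weakly monotonic $f:L\to L$ has a $\sqsubseteq$-least fixed point $f^\dagger$
\cite{ER}. For $f:L\times L'\to L$, one defines $f^\dagger:L'\to L$ by fixing the second
argument. Both categories are closed under this operation and are iteration categories
\cite{Es}. We write $\bot$ for $\id_L^\dagger$. The following lemma restates the
construction of \cite{ER}.

\begin{lem}
\label{lem-dagger}
A fixed point $z$ of a weakly monotonic $f:L\to L$ equals $f^\dagger$ iff, for all
$\alpha<\kappa$, the image of $z$ in its $\alpha$-fibre is the least fixed point of the
function that $f$ induces on this fibre.
\end{lem}

{\sl Proof.}
A fixed point with this property exists: construct its images in the sets $L_\alpha$
recursively, using the Knaster--Tarski theorem at successors and Lemma~\ref{lem-tower}
at limits. Suppose that $z$ has the property and $y\neq z$ is a fixed point. If $\alpha$ is
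least with $y\neq_\alpha z$, then $y$ gives a fixed point in the $\alpha$-fibre of $z$,
so $z\sqsubseteq_\alpha y$. Thus $z$ is the $\sqsubseteq$-least fixed point.
\eop

\section{Quasi-identities and ranks}
\label{sec-quasi}

\emph{Terms} are built from sorted variables by function symbols and the binder
$\mu x.t$, where $x$ and $t$ have the same sort. We abbreviate $\mu x.x$ by $\bot$. An
\emph{interpretation} in one of our categories assigns models to the sorts and
morphisms to the function symbols, and $\mu$ is interpreted by dagger. It satisfies an
equation if the two sides agree for all values of the free variables. A
\emph{quasi-identity}
$$t_1=t_1'\ \wedge\ \cdots\ \wedge\ t_n=t_n'\ \Rightarrow\ t=t'$$
holds in the category if every interpretation that satisfies the premises satisfies
the conclusion. This is a notation for implications between equations of morphisms in
the language of cartesian categories with dagger. Conversely, each such implication
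amounts to finitely many of our quasi-identities, since the pairing identity
\cite{BEbook} reduces a dagger over a product to daggers over the factors.

Let $Q_m(\kappa)$ and $Q_c(\kappa)$ be the sets of quasi-identities that hold in
$\Mod_m^\kappa$ and $\Mod_c^\kappa$. Clearly $Q_m(\kappa)\subseteq Q_c(\kappa)$. Both
sets decrease as $\kappa$ grows, since we may add strata on which the preorder is
equality. Their intersections over all $\kappa$ are denoted $Q_m(\infty)$ and
$Q_c(\infty)$.

For $x\neq\bot$ in a model, let $|x|$ be the least $\alpha$ with $x\neq_\alpha\bot$.
The next lemma lets an equation force an element into a later stratum, as the negation
of \cite{RW} does in $V$.

\begin{lem}
\label{lem-diag}
Let $h:L\times L\to L'$ be weakly monotonic with $h(u,u)=\bot$ for all $u$.
If $h(u,\bot)\neq\bot$, then $u\neq\bot$ and $|u|<|h(u,\bot)|$.
\end{lem}

{\sl Proof.}
Clearly $u\neq\bot$. Let $\alpha=|u|$, so that $u$ and $\bot$ have the same
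$\alpha$-fibre. Let $v$ and $w$ represent its least and greatest elements. Then
$\bot=h(v,v)\sqsubseteq_\alpha h(u,\bot)\sqsubseteq_\alpha h(w,w)=\bot$.
\eop

\begin{expl}
{\rm Let $n\geq1$ and let $k(x)$ abbreviate $h(x,\bot)$. By the lemma,
$h(x,x)=\bot\Rightarrow k^n(x)=\bot$ is in $Q_m(n)$. It is not in $Q_c(n+1)$: on
$\prod_{\alpha\leq n}\two[\alpha]$, let component $\alpha$ of $h(u,v)$ be $1$ iff
$u\not\equiv_\alpha v$.}
\end{expl}

To continue into the transfinite we need some descriptive set theory, for which we
refer to \cite{Mosch,Jech}. A binary relation $\prec$ on $2^\omega$ is $\Pi^1_1$ if there is
a recursive set $S\subseteq\omega^{<\omega}\times2^{<\omega}\times2^{<\omega}$ such that
\begin{equation}
\label{eq-normal}
x\prec y\iff\text{for each $\xi\in\omega^\omega$, $S$ contains a triple of prefixes of
$\xi$, $x$ and $y$.}
\end{equation}
An index of $S$ is called an index of $\prec$. An index can be computed from any
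definition that applies number quantifiers and universal set quantifiers to an
arithmetical formula. If $\prec$ is well-founded, we put
$$\rk(y)=\sup\{\rk(x)+1:x\prec y\},\qquad
\|{\prec}\|=\sup\{\rk(x)+1:x\in2^\omega\},$$
and call $\|{\prec}\|$ the \emph{rank} of $\prec$. By the Kunen--Martin theorem, a
well-founded $\Sigma^1_2$ relation has rank less than $\omega_2$, and a well-founded analytic
relation has countable rank. Define
$$\delta=\sup\{\|{\prec}\|:\ \text{$\prec$ is a well-founded $\Pi^1_1$ relation on
$2^\omega$}\}.$$

\begin{prop}
\label{prop-delta}
There are explicit $\Pi^1_1$ relations of ranks $\omega_1$ and $\omega_1^{\mathrm L}$.
The supremum $\delta$ is not attained, and $\omega_1<\delta<\omega_2$.
\end{prop}

{\sl Proof.}
Let $P(w,u)$ be a $\Pi^1_1$ condition which implies that $w$ codes a well-ordering
$<_w$ of $\omega$. Code the triples in $2^\omega\times2^\omega\times\omega$ by elements of
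$2^\omega$, and put $(w,u,i)\prec(w,u,j)$ when $P(w,u)$ and $i<_wj$. The rank of $\prec$
is the supremum of the order types of those $w$ that satisfy $\exists u\,P(w,u)$. The set of all
codes of well-orderings is $\Sigma^1_2$, and so is the set of constructible such codes
\cite[Chapter~25]{Jech}. This gives the ranks $\omega_1$ and $\omega_1^{\mathrm L}$.

Any rank can be increased by one: copy the relation to the sequences that begin with $0$, and
put all of these below the sequences that begin with $1$. Finally, there are only countably
many $\Pi^1_1$ relations, so $\delta<\omega_2$ by the Kunen--Martin theorem.
\eop

\section{The lower bound}
\label{sec-lower}

In this section we prove that every infinite rank of a $\Pi^1_1$ relation is the largest
number of strata for which some quasi-identity holds.

\begin{thm}
\label{thm-lower}
From an index of a $\Pi^1_1$ relation $\prec$ one can compute a quasi-identity
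$q_\prec$ such that, for every infinite ordinal $\kappa$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $q_\prec$ fails in $\Mod_c^\kappa$;
\item[\rm(ii)] $q_\prec$ fails in $\Mod_m^\kappa$;
\item[\rm(iii)] $\prec$ is well-founded and $\|{\prec}\|<\kappa$.
\end{itemize}
\end{thm}

We first write Kleene's inductive definition of a $\Pi^1_1$ relation as a finite Horn
program with one infinitary rule. As with the Kleene star in \cite{Kozen}, the
fixed point operation will supply the infinitary rule.

The program has a sort $\mathsf N$ with $0$ and successor $s$, and a sort $\mathsf R$
with unary symbols $p_0,p_1$. It is read over the sets $\omega$ and $2^\omega$, where
$p_i(x)=ix$. Code finite sequences of numbers, and finite binary words, by numbers
through recursive bijections that give the empty sequence the code $0$. Consider the
following recursive relations on $\omega$, where $S$ is as in (\ref{eq-normal}):
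\begin{itemize}
\item $\mathrm{Bar}(n,a,b)$: the triple coded by $n,a,b$ is in $S$;
\item $\mathrm{App}(n,k,m)$: $m$ codes the sequence coded by $n$ followed by $k$;
\item $\mathrm{Cat}_i(a,b)$, $i=0,1$: $b$ codes the letter $i$ followed by the word coded by $a$.
\end{itemize}
Every recursive relation is defined, in the least model, by a finite set of definite Horn
clauses over $0$ and $s$ that can be found effectively \cite{Lloyd}. Take such clauses
for the above relations, with disjoint sets of auxiliary predicates, and add
\begin{eqnarray*}
&\to&\mathrm{Pre}(0,x),\\
\mathrm{Pre}(a,x)\wedge\mathrm{Cat}_i(a,b)&\to&\mathrm{Pre}(b,p_ix)\qquad(i=0,1),\\
\mathrm{Bar}(n,a,b)\wedge\mathrm{Pre}(a,x)\wedge\mathrm{Pre}(b,y)&\to&W(n,x,y),\\
\mathrm{App}(n,k,m)\wedge W(m,x,y)&\to&U(k,n,x,y),\\
\mathrm{All}(n,x,y)&\to&W(n,x,y).
\end{eqnarray*}
Add also $\to\mathrm{Nat}(0)$ and $\mathrm{Nat}(n)\to\mathrm{Nat}(sn)$, and put
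$\mathrm{Nat}(n)$ into the body of every clause for each of its variables $n$ of sort
$\mathsf N$. The \emph{$\omega$-rule} infers $\mathrm{All}(n,x,y)$ from
$U(k,n,x,y)$ for all $k\in\omega$. The least relations on $\omega$ and $2^\omega$ that are
closed under the clauses and the $\omega$-rule are called the \emph{intended relations}.

\begin{lem}
\label{lem-program}
The intended relation $W(0,x,y)$ holds iff $x\prec y$.
\end{lem}

{\sl Proof.}
The relation $\mathrm{Pre}(a,x)$ says that $a$ codes a prefix of $x$. Fix $x$ and $y$,
and call a sequence $w$ barred if $(w,u,v)\in S$ for some prefixes $u$ of $x$ and $v$ of
$y$. Then $W(-,x,y)$ codes the least set that contains the barred sequences and contains
$w$ whenever it contains all $wk$. By induction, each infinite extension of a member of
this set has a barred prefix. If the empty sequence is not in the set, we can extend it
indefinitely outside the set, and obtain a $\xi\in\omega^\omega$ with no barred prefix.
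\eop

We now define $q_\prec$. It has three further sorts: $\mathsf B$ for truth values,
$\mathsf S$ for sequences of truth values, and $\mathsf C$ for marking strata. Every
predicate of the program becomes a function symbol with target $\mathsf B$, and
\emph{the value $\bot$ means that the predicate holds}. The remaining symbols are
$0,s,p_0,p_1$ and
$$\vee:\mathsf B^2\to\mathsf B,\quad \hd:\mathsf S\to\mathsf B,\quad
\tl:\mathsf S\to\mathsf S,\quad \cons:\mathsf B\times\mathsf S\to\mathsf S,\quad
f:\mathsf S\times\mathsf N^2\times\mathsf R^2\to\mathsf S,$$
$$\ell:\mathsf R\to\mathsf C,\quad
g:\mathsf R\times(\mathsf B\times\mathsf C)^2\to\mathsf C,\quad
h:\mathsf C^2\to\mathsf C,\quad c:\mathsf C.$$
For each clause $P_1\wedge\cdots\wedge P_j\to P_0$, let $t$ be the term
$(\cdots(\bot\vee P_1)\vee\cdots)\vee P_j$. The first premises of $q_\prec$ are
\begin{equation}
\label{eq-clauses}
b\vee\bot=b,\qquad P_0\vee t=t\quad\text{for each clause}.
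\end{equation}
With $z$ standing for the variables $n,x,y$, the other premises are
\begin{gather}
\hd(\cons(b,w))=b,\qquad\tl(\cons(b,w))=w,\qquad\cons(\hd\,w,\tl\,w)=w,
\label{eq-iso}\\
f(w,k,z)=\cons\bigl(\hd(\tl\,w)\vee U(k,z),\ f(\tl\,w,sk,z)\bigr),
\label{eq-f}\\
\mathrm{All}(z)=\hd(\mu w.f(w,0,z)),
\label{eq-all}\\
g(y,(b,u),(b,u))=\bot,\qquad g\bigl(y,(W(0,x,y),\ell x),(\bot,\bot)\bigr)=\ell y,
\label{eq-g}\\
h(u,u)=\bot,\qquad h(\ell x,\bot)=c.
\label{eq-h}
\end{gather}
The conclusion of $q_\prec$ is $c=\bot$.

\begin{lem}
\label{lem-names}
Consider an interpretation in $\Mod_m^\kappa$ that satisfies
{\rm(\ref{eq-clauses})--(\ref{eq-all})}. There is a function $x\mapsto\hat x$ from
$2^\omega$ to the model $\mathsf R$ such that $W(0,\hat x,\hat y)=\bot$ whenever
$x\prec y$.
\end{lem}

{\sl Proof.}
On the product model $\mathsf R^{2^\omega}$, the function $H$ given by
$H(r)_{ix}=p_i(r_x)$ is weakly monotonic. Let $(\hat x)_{x\in2^\omega}$ be a fixed point of
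$H$, so that $\widehat{ix}=p_i(\hat x)$. For $n\in\omega$, let $\hat n=s^n0$. Thus the hat map
commutes with $0,s,p_0,p_1$. For each predicate $P$, consider the relation consisting of
those tuples $\vec a$ over $\omega$ and $2^\omega$ on whose image under the hat map $P$ has the
value $\bot$. By (\ref{eq-clauses}), these relations are closed under the clauses. If they
are also closed under the $\omega$-rule, then they include the intended relations, and
Lemma~\ref{lem-program} completes the proof.

So suppose that $U(s^j0,z)=\bot$ for all $j\in\omega$. Let $\varphi=f(-,0,z)$ and
$\pi_j=\hd\circ\tl^j$. By (\ref{eq-iso}), (\ref{eq-f}) and $b\vee\bot=b$,
$$\pi_j\circ\varphi=\pi_{j+1}\qquad(j\in\omega).$$
Hence all the elements $\pi_j(\varphi^\dagger)$ are equal, and by (\ref{eq-all}) their
common value is $b=\mathrm{All}(z)$.

Fix $\alpha<\kappa$. Let $K$ be the $\alpha$-fibre of $\varphi^\dagger$ and $K'$ that
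of $b$. By (\ref{eq-iso}), $\langle\hd,\tl\rangle:\mathsf S\to\mathsf B\times\mathsf S$
is an isomorphism, so it induces order isomorphisms of fibres. Therefore the functions
on fibres induced by $\hd$ and $\tl$ preserve all suprema, and so do the functions
$K\to K'$ induced by the $\pi_j$. Let $w$ be the supremum of those elements of $K$ that
every $\pi_j$ sends to the least element of $K'$. Then $w$ is itself such an element. So
is $\varphi w$, and hence $\varphi w\leq w$ in $K$. By Lemma~\ref{lem-dagger}, the image of
$\varphi^\dagger$ in $K$ is below or equal to $w$. Thus the image of $b$ is least in $K'$.
As this holds for every $\alpha$, Lemma~\ref{lem-dagger}, applied to the identity function,
gives $b=\bot$.
\eop

{\sl Proof of Theorem~\ref{thm-lower}.}
Clearly (i) implies (ii). Assume (ii), and take an interpretation that satisfies the
premises and has $c\neq\bot$. By (\ref{eq-h}) and Lemma~\ref{lem-diag}, we have
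$\ell\hat x\neq\bot$ and $|\ell\hat x|<|c|$ for every $x\in2^\omega$. If $x\prec y$, then
by Lemma~\ref{lem-names} and (\ref{eq-g}),
$$g\bigl(\hat y,(\bot,\ell\hat x),(\bot,\bot)\bigr)=\ell\hat y.$$
Lemma~\ref{lem-diag}, applied to $g(\hat y,-,-)$, gives
$|\ell\hat x|=|(\bot,\ell\hat x)|<|\ell\hat y|$. So $\prec$ is well-founded and
$\|{\prec}\|\leq|c|<\kappa$, proving (iii).

Assume (iii) and let $\gamma=2+\|{\prec}\|$. Since $\kappa$ is infinite,
$\gamma<\kappa$. Let $N$ be the lattice obtained by adding a least and a greatest element
to the antichain $\omega$. In the notation of Example~\ref{expl-product}, put
\begin{equation}
\label{eq-sorts}
\mathsf N=N[0],\quad\mathsf R=\two^\omega[0],\quad\mathsf B=\two[1],\quad
\mathsf S=\two^\omega[1],\quad\mathsf C=\prod_{\alpha\leq\gamma}\two[\alpha].
\end{equation}
Give $0,s,p_0,p_1,\hd,\tl,\cons$ their usual meanings, with $s$ fixing the two new
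elements of $N$, and let $\vee$ be the supremum. A predicate takes the value $\bot$ on the
tuples in its intended relation, and the greatest value on all other tuples. Then
(\ref{eq-iso}) holds. So does (\ref{eq-clauses}), because the body of a clause is false
when one of its variables of sort $\mathsf N$ is not a number.

Define $f(w,k,z)_j=w_{j+1}\vee U(s^jk,z)$ for $j\in\omega$. Then (\ref{eq-f}) holds. The
first entry of the least fixed point of $f(-,0,z)$ is $\bigvee_{j\in\omega}U(j,z)$, which
equals $\mathrm{All}(z)$. This gives (\ref{eq-all}).

Let $e_\alpha\in\mathsf C$ have a $1$ in position $\alpha$ only. Put $c=e_\gamma$ and
$\ell x=e_{2+\rk(x)}$, and let
$$g(y,v,v')=\begin{cases}\ell y&\text{if }v\not\equiv_{2+\rk(y)}v',\\
\bot&\text{otherwise,}\end{cases}\qquad
h(u,u')=\begin{cases}c&\text{if }u\not\equiv_\gamma u',\\ \bot&\text{otherwise.}
\end{cases}$$
If $x\prec y$, then $\ell x$ differs from $\bot$ at the stratum $2+\rk(x)<2+\rk(y)$.
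Otherwise $W(0,x,y)$ differs from $\bot$ at stratum $1$. Hence (\ref{eq-g}) holds.
Also (\ref{eq-h}) holds, since $2+\rk(x)<\gamma$.

Each component of the value of a predicate, or of $\ell$, $g$ or $h$, depends only on
strictly earlier components of the arguments. The function $f$ is continuous in $w$, and its
other arguments lie in stratum $0$. The remaining functions are constants or continuous
functions within a single stratum. So the interpretation is in $\Mod_c^\kappa$ by
Example~\ref{expl-product}. Since $c\neq\bot$, we have proved (i).
\eop

\section{The upper bound for continuous functions}
\label{sec-upper}

In this section we prove a converse for the categories $\Mod_c^\kappa$.

\begin{thm}
\label{thm-upper}
From a quasi-identity $q$ one can compute an index of a $\Pi^1_1$ relation $\prec_q$ with
the following properties.
\begin{itemize}
\item[\rm(a)] If $\prec_q$ is not well-founded, then $q$ holds in $\Mod_c^\kappa$ for
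all $\kappa$.
\item[\rm(b)] If $\prec_q$ is well-founded, then $q$ fails in $\Mod_c^\kappa$ for all
$\kappa\geq\|{\prec_q}\|$.
\end{itemize}
\end{thm}

We begin by normalizing $q$. Replace the free variables of the conclusion by new
constants, and introduce new function symbols, with defining premises, for subterms.
This does not affect validity in $\Mod_c^\kappa$. We may therefore assume that $q$ is
written in a finite signature $\Sigma$ with a constant of each sort, that its conclusion
is an equation $c=d$ between constants, and that its premises are
\begin{itemize}
\item a set $\mathcal E$ of equations without $\mu$, and
\item equations $g(\vec y)=\mu x.f(x,\vec y)$, for $(f,g)$ in a set
$\mathcal D\subseteq\Sigma\times\Sigma$.
\end{itemize}
We may also assume that $\mathcal E$ contains $f(g(\vec y),\vec y)=g(\vec y)$ for each
$(f,g)\in\mathcal D$. In this section an \emph{algebra} is a $\Sigma$-algebra, without any
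order, that satisfies $\mathcal E$. We suppress the sorts in the notation.

A \emph{layer} over an algebra $A$ is an algebra $K$ with a homomorphism $\pi:K\to A$
and a complete lattice order on each set $K_a=\pi^{-1}(a)$, subject to two conditions:
\begin{itemize}
\item each $\sigma\in\Sigma$ restricts to continuous functions
$K_{a_1}\times\cdots\times K_{a_n}\to K_{\sigma(a_1,\ldots,a_n)}$;
\item if $(f,g)\in\mathcal D$ and $g(\vec y)\in K_a$, then $g(\vec y)$ is the least
fixed point of $f(-,\vec y):K_a\to K_a$.
\end{itemize}
By Lemmas~\ref{lem-tower} and~\ref{lem-dagger}, an interpretation $M$ in $\Mod_c^\kappa$
that satisfies the premises gives algebras $M_\alpha=M/{\equiv_\alpha}$,
$\alpha\leq\kappa$, such that $M_0$ is trivial, $M_{\alpha+1}$ is a layer over
$M_\alpha$, and $M_\lambda$ is the inverse limit at each limit ordinal $\lambda$. By the same
lemmas, the last member of any such sequence of algebras is an interpretation in
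$\Mod_c^\kappa$ that satisfies the premises.

Certain elements are present in every layer over $A$, and we denote them by \emph{trees}.
The sets $\T_a$ of trees over the elements $a\in A$ are the least sets of formal
expressions such that
$$\bot_a\in\T_a,\qquad t,t'\in\T_a\ \Rightarrow\ t\sqcup t'\in\T_a,\qquad
t_i\in\T_{a_i}\ (1\leq i\leq n)\ \Rightarrow\ \sigma(\vec t\,)\in\T_{\sigma(\vec a)}.$$
In a layer $K$ over $A$, a tree $t\in\T_a$ has a value $[t]\in K_a$, obtained by reading
the symbols $\bot_b$ as least elements and $\sqcup$ as binary supremum. A homomorphism
$h:A\to B$ sends $\T_a$ into $\T_{ha}$ by replacing each leaf $\bot_b$ with $\bot_{hb}$. A
\emph{context} $C$ is a tree with a marked leaf $\bot_a$, and $C[t]$ is the result of
replacing this leaf with $t\in\T_a$. For an operation or term $u$ and sets
$X_i\subseteq\T_{a_i}$, we write $u[X_1,\ldots,X_n]=\{u(\vec t\,):t_i\in X_i\}$.

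Let $\preceq$ be the least preorder on trees that is preserved by contexts and satisfies
$$\bot_a\preceq t,\qquad t\preceq t\sqcup t',\qquad t'\preceq t\sqcup t',\qquad
t\sqcup t\preceq t\qquad(t,t'\in\T_a),$$
as well as $u(\vec t\,)\preceq v(\vec t\,)\preceq u(\vec t\,)$ for each equation $u=v$ in
$\mathcal E$. It relates only trees over the same element, and $t\sqcup t'$ is a least
upper bound of $t$ and $t'$. For $(f,g)\in\mathcal D$ and $g(\vec t\,)\in\T_a$, define trees in $\T_a$ by
$$f^{(0)}(\vec t\,)=\bot_a,\qquad f^{(n+1)}(\vec t\,)=f(f^{(n)}(\vec t\,),\vec t\,).$$
A subset of $\T_b$ is \emph{closed} if it is downward closed and contains
$C[g(\vec t\,)]$ whenever it contains $C[f^{(n)}(\vec t\,)]$ for all $n$. Here $C$ is any context
and $(f,g)\in\mathcal D$. We write $\overline X$ for the least closed set that includes
$X\subseteq\T_b$.

\begin{lem}
\label{lem-closure}
Let $A$ be an algebra, $X\subseteq\T_a$ and $t\in\overline X$.
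\begin{itemize}
\item[\rm(a)] In every layer over $A$, $[t]\leq\bigvee_{x\in X}[x]$.
\item[\rm(b)] For every homomorphism $h:A\to B$, $ht\in\overline{hX}$.
\item[\rm(c)] There is a countable subalgebra $A'$ of $A$ such that $t$ is in the closure,
computed in $A'$, of the set of those members of $X$ that are trees of $A'$.
\end{itemize}
Moreover, for $\sigma\in\Sigma\cup\{\sqcup\}$ and sets $X_i\subseteq\T_{a_i}$ to which
$\sigma$ applies,
\begin{equation}
\label{eq-nucleus}
\sigma[\overline{X_1},\ldots,\overline{X_n}]\subseteq\overline{\sigma[X_1,\ldots,X_n]}.
\end{equation}
\end{lem}

{\sl Proof.}
For each of (a)--(c), it suffices to see that the trees with the stated property form a
closed set, since this set includes $X$. For (a), evaluation preserves $\preceq$, contexts
denote continuous functions, and $[g(\vec t\,)]=\bigvee_n[f^{(n)}(\vec t\,)]$ by continuity.
For (b), $h$ preserves $\preceq$ and commutes with substitution into contexts and with
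$f^{(n)}$. For (c), the property persists by (b) when $A'$ is enlarged. An inequality between
trees has a finite derivation, which mentions finitely many elements of $A$, and countably
many countable sets generate a countable subalgebra. So the set is again closed.

Since contexts compose, the set $\{t:C[t]\in Y\}$ is closed whenever $Y$ is. Applying this to
one argument of $\sigma$ at a time gives (\ref{eq-nucleus}).
\eop

We now construct a layer $\Phi A$ over $A$. The construction is the familiar ideal
completion of an ordered algebra \cite{Bloom}, performed over each element of $A$ and
respecting the suprema prescribed by $\mathcal D$. Let $(\Phi A)_a$ consist of the closed
directed subsets of $\T_a$, ordered by inclusion, and put
$$\sigma(I_1,\ldots,I_n)=\overline{\sigma[I_1,\ldots,I_n]}.$$

\begin{lem}
\label{lem-free}
$\Phi A$ is a layer over $A$.
\end{lem}

{\sl Proof.}
A closed subset of $\T_a$ is directed iff it contains $\bot_a$ and is closed under
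$\sqcup$. So $(\Phi A)_a$ contains $\T_a$, is closed under intersections, and is thus a
complete lattice. If $X$ is directed, then so is $\overline X$, by (\ref{eq-nucleus}) for
$\sqcup$. Hence the operations are well-defined, and the supremum of a directed family is
the closure of its union.

For directed sets $X_i$ and every term $u$ without $\mu$, we have in $\Phi A$
$$u(\overline{X_1},\ldots,\overline{X_n})=\overline{u[X_1,\ldots,X_n]}.$$
This follows from (\ref{eq-nucleus}) by induction on $u$. Indeed, different trees substituted
for different occurrences of the $i$th variable have a common upper bound in $X_i$.
Taking unions of directed families for the $X_i$, we see that the operations are
continuous. Since the two sides of an equation in $\mathcal E$ yield equivalent trees, we
also see that $\Phi A$ satisfies $\mathcal E$.

Finally, let $(f,g)\in\mathcal D$ and $g(\vec I\,)\in(\Phi A)_a$. Then $g(\vec I\,)$ is a
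fixed point of $f(-,\vec I\,)$ by $\mathcal E$. Let $J\in(\Phi A)_a$ be any fixed point, and
let $t_i\in I_i$. By induction, $f^{(n)}(\vec t\,)\in J$ for all $n$, so
$g(\vec t\,)\in J$. Thus $g(\vec I\,)\subseteq J$.
\eop

The proof of Theorem~\ref{thm-upper} rests on the following notion. A homomorphism
$e:A\to B$ is a \emph{step} if, for every $\sigma\in\Sigma$ (constants included), all
arguments $a_1,\ldots,a_n$ in $A$ and every $t\in\T_{\sigma(\vec a)}$,
\begin{equation}
\label{eq-step}
et\in\overline{\sigma[\T_{ea_1},\ldots,\T_{ea_n}]}.
\end{equation}
The right side is computed in $B$.

\begin{lem}
\label{lem-lift}
If $\id_A$ is a step, then $A$ has a homomorphism into every interpretation $M$ in
$\Mod_c^\kappa$ that satisfies the premises of $q$, for every $\kappa$.
\end{lem}

{\sl Proof.}
Let $h:A\to B$ be a homomorphism and $K$ a layer over $B$. Define
$$h'a=\bigvee\{[ht]:t\in\T_a\}\ \in K_{ha}.$$
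These suprema are directed, so by continuity
$$\sigma(h'a_1,\ldots,h'a_n)=\bigvee\{[ht]:t\in\sigma[\T_{a_1},\ldots,\T_{a_n}]\}.$$
The right side is at most $h'(\sigma(\vec a))$, because
$\sigma[\T_{a_1},\ldots,\T_{a_n}]\subseteq\T_{\sigma(\vec a)}$. It is at least
$h'(\sigma(\vec a))$ by (\ref{eq-step}) and parts (b) and (a) of Lemma~\ref{lem-closure}.
Hence $h':A\to K$ is a homomorphism with $\pi\circ h'=h$.

Starting from the unique homomorphism $A\to M_0$, we thus obtain compatible homomorphisms
$A\to M_\alpha$ for all $\alpha\leq\kappa$, using the inverse limit property at limit
ordinals. The last of these maps $A$ into $M$.
\eop

\begin{lem}
\label{lem-descend}
If a countable algebra $A$ has a homomorphism $k$ into $\Phi B$, then there is a step
from $A$ to a countable subalgebra of $B$.
\end{lem}

{\sl Proof.}
Let $e=\pi\circ k$. By induction on $t\in\T_a$ we have $et\in ka$, since $ka$ contains
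$\bot_{ea}$ and is closed under $\sqcup$, and since
$\sigma[ka_1,\ldots,ka_n]\subseteq k(\sigma(\vec a))$. So for $t\in\T_{\sigma(\vec a)}$,
$$et\in k(\sigma(\vec a))=\overline{\sigma[ka_1,\ldots,ka_n]}\subseteq
\overline{\sigma[\T_{ea_1},\ldots,\T_{ea_n}]}.$$
Thus $e:A\to B$ is a step. There are only countably many instances of (\ref{eq-step}). By parts
(c) and (b) of Lemma~\ref{lem-closure}, they all hold in some countable subalgebra of
$B$ that includes $e(A)$.
\eop

{\sl Proof of Theorem~\ref{thm-upper}.}
Consider pairs $(A,e)$, where $A$ is an algebra satisfying $c=d$ whose carriers are
subsets of $\omega$, and $e$ consists of a function $\omega\to\omega$ for each sort. Code
these pairs by elements of $2^\omega$ in the usual way. Define
$$(A',e')\prec_q(A,e)\iff\text{$e'$ restricts to a step $A\to A'$.}$$
Elements of $2^\omega$ that are not codes are unrelated. The set of codes is arithmetical,
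and the trees of a coded algebra, their preorder and the property of being a closed set are
arithmetical in the code. Condition (\ref{eq-step}) says that every closed set including a
certain set contains $et$. Hence $\prec_q$ is $\Pi^1_1$, uniformly in $q$.

(a) An infinite descending chain gives steps $A_0\to A_1\to\cdots$ between algebras that
satisfy $c=d$. Their direct limit $A$ is an algebra and satisfies $c=d$. We claim that
$\id_A$ is a step. The fact that an expression $t$ is a tree over $\sigma(\vec a)$ in $A$
involves finitely many elements and finitely many equalities. So $t$ and $\vec a$ are the
images of some $t'$ and $\vec a'$ of some $A_j$ with $t'\in\T_{\sigma(\vec a')}$. Apply
(\ref{eq-step}) to the step $A_j\to A_{j+1}$, and then Lemma~\ref{lem-closure}(b) to
$A_{j+1}\to A$. This gives $t\in\overline{\sigma[\T_{a_1},\ldots,\T_{a_n}]}$, as claimed. By
Lemma~\ref{lem-lift}, $c=d$ holds in every interpretation that satisfies the premises.

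(b) Let $G_0$ be the trivial algebra, let $G_{\alpha+1}=\Phi G_\alpha$, and take inverse
limits at limit ordinals. We prove by induction on $\alpha$ that
$$\text{if $(A,e)$ is a code and $A$ has a homomorphism into $G_\alpha$, then }
\rk(A,e)\geq\alpha.$$
Let $\beta<\alpha$. Then $A$ has a homomorphism into $G_{\beta+1}=\Phi G_\beta$. By
Lemma~\ref{lem-descend}, there is a step from $A$ to a countable subalgebra of $G_\beta$,
which satisfies $c=d$ because $A$ does. An isomorphic copy of this subalgebra gives a code
$(A',e')\prec_q(A,e)$, and $\rk(A',e')\geq\beta$ by the induction hypothesis. Thus
$\rk(A,e)>\beta$ for all $\beta<\alpha$.

Suppose that $q$ holds in $\Mod_c^\kappa$. By Lemma~\ref{lem-free}, $G_\kappa$ is an
interpretation in $\Mod_c^\kappa$ that satisfies the premises, so it satisfies $c=d$.
Its subalgebra generated by the constants is countable, and therefore has a code of rank at
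least $\kappa$. Hence $\kappa<\|{\prec_q}\|$.
\eop

The proof also yields a criterion for validity that mentions neither strata nor ordinals.

\begin{cor} {\rm(Completeness)}
A quasi-identity in the above normal form belongs to $Q_c(\infty)$ iff there is a
countable algebra $A$ satisfying $c=d$ such that $\id_A$ is a step.
\end{cor}

{\sl Proof.}
The condition is sufficient by Lemma~\ref{lem-lift}. If $q\in Q_c(\infty)$, then $\prec_q$
is not well-founded by part (b) of the theorem, and the proof of part (a) provides $A$.
\eop

\section{The number of strata}
\label{sec-number}

We can now prove the main result.

\begin{thm}
\label{thm-main}
\begin{itemize}
\item[\rm(a)] For each nonzero $\kappa<\delta$ there are a quasi-identity $q$ and an ordinal
$\kappa'<\delta$ such that $q$ holds in $\Mod_m^\kappa$ and fails in $\Mod_c^{\kappa'}$.
\item[\rm(b)] A quasi-identity that fails in $\Mod_c^\kappa$ for some $\kappa$ does so for
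some $\kappa<\delta$.
\end{itemize}
Consequently, $Q_c(\kappa)=Q_c(\infty)$ iff $\kappa\geq\delta$, and
$Q_m(\kappa)=Q_m(\infty)$ only if $\kappa\geq\delta$.
\end{thm}

{\sl Proof.}
For (a), choose a well-founded $\Pi^1_1$ relation $\prec$ of infinite rank
$\rho\geq\kappa$. By Theorem~\ref{thm-lower}, $q_\prec$ is in
$Q_m(\rho)\subseteq Q_m(\kappa)$ and is not in $Q_c(\rho+1)$. As seen in the proof of
Proposition~\ref{prop-delta}, $\rho+1$ is again a rank, so $\rho+1<\delta$. For (b), if $q$
fails for some $\kappa$, then by Theorem~\ref{thm-upper} the relation $\prec_q$ is
well-founded and $q$ fails for $\kappa=\|{\prec_q}\|<\delta$.
\eop

For example, the relation of rank $\omega_1$ in Proposition~\ref{prop-delta} gives a
quasi-identity that holds in $\Mod_m^\kappa$, and likewise in $\Mod_c^\kappa$, exactly when
$\kappa\leq\omega_1$.

\begin{cor}
\label{cor-complexity}
For every infinite $\kappa$, the sets $Q_m(\kappa)$ and $Q_c(\kappa)$ are
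$\Sigma^1_2$-hard under many-one reductions. For $\kappa\geq\delta$, the set $Q_c(\kappa)$
is $\Sigma^1_2$-complete.
\end{cor}

{\sl Proof.}
Let $X=\{n:\exists x\,P(n,x)\}$, where $P$ is $\Pi^1_1$. Put $x\prec_ny$ iff $x=y$ and
$P(n,x)$. This relation is not well-founded if $n\in X$, and has rank $1$ otherwise. By
Theorem~\ref{thm-lower}, $n\mapsto q_{\prec_n}$ reduces $X$ to both sets. For
$\kappa\geq\delta$, Theorem~\ref{thm-upper} shows that $q\in Q_c(\kappa)$ iff $\prec_q$ has an
infinite descending chain, which is a $\Sigma^1_2$ condition.
\eop

\begin{remark}
{\rm Both the strata and the fixed point operation are needed for these phenomena.
By Lemmas~\ref{lem-closure}(a) and~\ref{lem-free}, a normalized $q$ is in $Q_c(1)$ iff
$\overline{\{c\}}=\overline{\{d\}}$ over the trivial algebra. So $Q_c(1)$ is $\Pi^1_1$, like the
theory in \cite{Kozen}. If instead $q$ does not contain $\mu$, then $\mathcal D$ is empty,
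closure is just downward closure, and $\prec_q$ is arithmetical. Its rank is then countable when it is
well-founded, so $q\in Q_c(\omega_1)$ implies $q\in Q_c(\infty)$.}
\end{remark}

\section{The standard model and some variants}
\label{sec-standard}

Since $Q_c(\infty)$ is $\Sigma^1_2$, forcing cannot change it, by Shoenfield's absoluteness
theorem. The situation is different for $\kappa=\omega_1$, even if we consider only the
model $V^\omega$ of Example~\ref{expl-V}, in which countable propositional programs are
interpreted.

\begin{thm}
\label{thm-standard}
There is a one-sorted quasi-identity that holds in $V^\omega$ iff
$\omega_1^{\mathrm L}=\omega_1$. This is so whether its function symbols range over the weakly
monotonic or over the weakly continuous functions. If ZFC is consistent, then it neither proves nor
refutes that this quasi-identity holds in $V^\omega$.
\end{thm}

{\sl Proof.}
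Let $\kappa=\omega_1$ and $q=q_\prec$, where $\prec$ is the relation of rank
$\omega_1^{\mathrm L}$ from Proposition~\ref{prop-delta}. We relativize $q$ to retracts. For
each sort, introduce a unary symbol $e$. Let $t^*$ result from a term $t$ by replacing
every subterm that is a variable $x$, free or bound, with $e(x)$, where $e$ belongs to the
sort of $x$. Apply this translation to all equations of $q$. Add the premises $e(e(x))=e(x)$,
and $e(\sigma(\vec x))=\sigma(\vec x)$ for each symbol $\sigma$ of $q$, where $e$ belongs
to the target sort. Finally, identify all sorts. Call the result $q^*$.

Suppose that each sort of $q$ is interpreted by a retract of $V^\omega$, with morphisms $i$
and $r$ such that $r\circ i=\id$ and $e=i\circ r$, and that the maps $i$ commute with the
interpretations of the symbols of $q$ on the two sides. Then $t^*(\vec x)=i(t(r\vec x))$ by
induction on $t$. The case of $\mu$ is the instance $(i\circ k\circ r)^\dagger=i(k^\dagger)$ of the
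composition identity, proved in \cite{Es}. Thus an equation holds on the retracts iff its
translation holds in $V^\omega$.

Assume that $\omega_1^{\mathrm L}=\omega_1$, so that $q\in Q_m(\omega_1)$, and take a weakly
monotonic interpretation of the premises of $q^*$. The image of each idempotent $e$ determines a
tower. Indeed, its fibres are images of complete lattices under monotonic idempotents,
and are therefore complete lattices. A compatible sequence in the image has a limit in
$V^\omega$, and applying $e$ gives a limit in the image. By Lemma~\ref{lem-tower}, the image is
a model and a retract of $V^\omega$. The symbols of $q$ restrict to these images, and by the
previous paragraph the conclusion of $q^*$ holds.

Assume that $\omega_1^{\mathrm L}<\omega_1$. Then $q$ fails on the models (\ref{eq-sorts}),
where $\gamma$ is countable. It suffices to show that these are retracts of $V^\omega$ in
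$\Mod_c^{\omega_1}$, for we can then extend each operation $\sigma$ to
$i\circ\sigma\circ(r\times\cdots\times r)$. The model $\two[\alpha]$ is a retract of $V$: put
$i(0)=F_\alpha$ and $i(1)=T_\alpha$, and let $r(v)=1$ iff $v=T_\alpha$. These functions are
weakly monotonic, and they are weakly continuous because all fibres are finite. The models
$\mathsf R,\mathsf B,\mathsf S,\mathsf C$ are isomorphic to products of at most countably many
models $\two[\alpha]$. Finally, $\mathsf N$ is a retract of $\mathsf R$: embed $N$ in the power set of
$\omega$ as the empty set, the singletons and $\omega$, and retract every set with at least two
elements to $\omega$.

For the last claim, $\omega_1^{\mathrm L}=\omega_1$ is true in the constructible universe and
false after collapsing $\omega_1^{\mathrm L}$ by forcing \cite{Jech}.
\eop

\begin{remark}
{\rm Theorems~\ref{thm-lower}, \ref{thm-upper} and~\ref{thm-main} also apply to the full
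subcategories defined in \cite[Sections~5 and~6]{Es} by the axioms Ax5--Ax8, Ax3d, Ax4d and Ax8d. The
model built from a tower in Lemma~\ref{lem-tower} satisfies all of them. Ax5 and Ax6
follow from the recursive formula for suprema, since the set of arguments that contribute at
stratum $\alpha$ depends only on the earlier strata. Ax7 and Ax8 are immediate for the
lexicographic order, and the dual axioms follow by reversing all fibres. Morphisms and dagger depend
only on the towers. So each of these subcategories is equivalent to $\Mod_m^\kappa$ or
$\Mod_c^\kappa$, and has the same quasi-identities.}
\end{remark}

\section{Conclusion}

One stratum suffices to refute every invalid identity of the stratified least fixed point
operation. For quasi-identities and weakly continuous functions, the corresponding number is
exactly $\delta$, an ordinal strictly between $\omega_1$ and $\omega_2$. With infinitely many
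strata, the valid quasi-identities of either category are $\Sigma^1_2$-hard, so they have no
effective axiomatization that could play the role of the iteration theory axioms.

For weakly monotonic functions we have shown that at least $\delta$ strata are needed. Our upper
bound uses continuity in Lemmas~\ref{lem-closure}(a) and~\ref{lem-lift}, and we do not know
whether $Q_m(\delta)=Q_m(\infty)$.

\end{document}
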